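# Certifying American Option Prices: A Multiscale Duality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the error of any approximate value function for an American option can be measured by simulation, from above and from below, without knowing the true price. The setting is a Markov model with $N$ exercise dates, discounted payoffs in $[0,1]$, and a simulator that can be restarted at states it has generated. Error means the largest expected absolute error at a stopping time. With high probability, our algorithm returns a number that is at least the error and at most $\varepsilon$ plus a polylogarithmic multiple of it. The expected number of simulation steps is $N\varepsilon^{-2}$ times a polylogarithmic factor, in any dimension. Up to that factor the cost is optimal, and equals the worst-case cost of pricing a European option. We also answer, for high accuracy, a question of Haugh and Kogan. Certifying a price to within a small $\varepsilon$ takes order $N/\varepsilon^2$ steps given the exact value function. Given only an optimal exercise policy, it takes order $N^2/\varepsilon^2$ steps when $\varepsilon\le\exp(-N)$.

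## 1. Introduction

High-dimensional American options are priced with approximate value functions that usually come with no guarantee. The standard check is the dual method of Haugh and Kogan (2004) and Rogers (2002). Haugh and Kogan turn an arbitrary approximation into an upper and a lower bound on the price. Their bounds are valid however poor the approximation is, and they are tight when it is exact.

That paper raises two questions. The first concerns the number $N$ of exercise dates. Its tightness theorems bound the gap by a sum of errors over all dates. The authors expect slower growth, but their upper bound can be as large as $\delta\sqrt N$ above the price for an approximation that is everywhere within $\delta$ (see §3.1). A wide interval therefore does not show that the approximation is poor. The second question concerns cost. Their method starts from a value function and is linear in $N$. The method of Andersen and Broadie (2004) starts from an exercise policy and is quadratic. Haugh and Kogan point to the lack of complexity results and leave the comparison open.

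Later work has mainly reduced the cost of evaluating the bound given by one martingale. For fixed $N$, plain nested simulation costs order $\varepsilon^{-4}$, and the multilevel method of Belomestny et al. (2013) brings this close to $\varepsilon^{-2}$. Belomestny et al. (2009) avoid nesting in Brownian models, and Belomestny et al. (2016) use regression-based control variates. The error estimates in this literature involve the error of the martingale, which accumulates over dates. Chen and Glasserman (2007) improve dual bounds by iteration. Chen and Goldberg (2018) need no initial approximation, but their cost bound is $\exp(O(\varepsilon^{-2}))N^{O(1/\varepsilon)}$. Wu and Rus (2026) certify stopping policies from independent trajectories with a fixed number of stages, a different model of access.

The main result of this paper is an error estimator that is two-sided up to logarithmic factors and has nearly optimal cost (Theorem 2). It needs bounded payoffs and a restartable simulator, but no smoothness of the model or of the approximation. Estimators of this kind are known for finite element solutions of obstacle problems (Nochetto et al. 2003). We know of none for general simulation models. The estimator rests on a new feasible solution of the dual problem, which truncates the drift of the approximation at every dyadic time scale (Theorem 1). Our second result shows that, at high accuracy, the difference between linear and quadratic cost is intrinsic: no algorithm that starts from a policy can remove it (Theorem 3).

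Several devices are borrowed. Taking maxima of averages on a random tree goes back to Broadie and Glasserman (1997). The chains of dates in §4 are those of Fenwick (1994). The coin tossing there is Russian roulette, as used by Rhee and Glynn (2015). Running many crude tests and few accurate ones is Levin's work investment strategy (see Goldreich 2014). The hard instance for policies is built on broadcasting on trees (Evans et al. 2000).

Section 2 sets up the problem, and §3 states the bounds. The algorithm is given in §4. Section 5 compares prices with policies, and §6 concludes. The longer proofs are in Appendix A.

## 2. Problem Formulation

**Information Set.** Under the pricing measure, $X_0,\dots,X_N$ is a Markov chain on a Borel space, with $X_0$ fixed. Path dependence is covered by taking the history as the state. We write $\mathrm E_t$ for expectation given the information $\mathcal F_t$ at date $t$. Independent randomization used up to date $t$ is included in $\mathcal F_t$; this does not change option values.

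**Option Payoff.** The discounted payoff is $h_t=h_t(X_t)\in[0,1]$.

**Exercise Dates.** Exercise is allowed at $0,1,\dots,N$. By freezing the chain after maturity, we may assume that $N=2^k$ with $k\ge1$.

**Option Price.** The discounted price is $V_t=\sup_{\tau\ge t}\mathrm E_t[h_\tau]$. It is a supermartingale, and $V_t=\mathrm E_tV_{t+1}$ whenever $V_t>h_t$.

**Approximation.** An approximation is a process $Y_t=Y_t(X_t)$ with $h_t\le Y_t\le1$ and $Y_N=h_N$. Any function can be clipped to this form without increasing its error. We put
$$e_t=Y_t-V_t,\qquad \|e\|=\sup_\tau \mathrm E|e_\tau|,$$
where $\tau$ ranges over stopping times. Note that $|e_0|\le\|e\|\le\sum_t\mathrm E|e_t|$. The last quantity is the one in the upper bound theorem of Haugh and Kogan, and it can exceed $\|e\|$ by a factor of order $N$.

**Cost.** One *call* takes the initial state or a previously generated state and returns an independent successor. The payoff and the approximation can be evaluated at generated states. Nothing else is known about the model. Cost is the number of calls.

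The letters $c,C$ denote positive absolute constants.

## 3. Theory

Our approach has three steps.

*Step 1.* Discard all but a small number of dates, at which the approximation is changing appreciably.

*Step 2.* On the remaining dates, test a dual solution built from truncated dyadic drifts.

*Step 3.* Repeat the test at all accuracies and combine the frequencies of failure.

We first describe the dual solution when conditional expectations are exact.

### 3.1. A Multiscale Dual Solution

Let $n\ge2$ be a power of two. A dyadic interval $I=[a,b]\subseteq[0,n]$ of length at least two has a left half $I'$ and a right half $I''$. Let $\mathcal P_i$ be the partition of $[i,n]$ into maximal dyadic intervals. It has at most $\log_2n$ members.

**Lemma 1 (Dyadic Inequality).** *Let $(\mathcal G_i)$ be a filtration, and let $r_i$ be bounded rewards. To each dyadic $I=[a,b]$ attach bounded $\mathcal G_a$-measurable variables $z_I$ and $\lambda_I$. Suppose that, for the intervals starting at $i$,*
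$$z_I+\lambda_I\ge\begin{cases}\mathrm E[r_i\mid\mathcal G_i],&|I|=1,\\ \mathrm E[z_{I'}+z_{I''}\mid\mathcal G_i],&|I|>1.\end{cases}$$
*Then $H_i=\mathrm E[\sum_{I\in\mathcal P_i}z_I\mid\mathcal G_i]$ satisfies*
$$\mathrm E[r_i+H_{i+1}\mid\mathcal G_i]\le H_i+\sum_{I\text{ starting at }i}\lambda_I .$$

*Proof.* The intervals starting at $i$ form a chain $I_0\subset\dots\subset I_j$, each the left half of the next. The partition $\mathcal P_{i+1}$ arises from $\mathcal P_i$ by replacing $I_j$ with $I_1'',\dots,I_j''$. Add the inequalities for $I_0,\dots,I_j$. □

Take $n=N$ and a threshold $\gamma\ge0$. For $I=[a,b]$ define
$$z_I=\begin{cases}\max\{-\gamma,\ \mathrm E_a[Y_b-Y_a]\},&|I|=1,\\ \max\{-\gamma,\ \mathrm E_a[z_{I'}+z_{I''}]\},&|I|>1,\end{cases}\qquad \pi_t=Y_t+H_t+k\gamma. \tag{1}$$
Only $k+1$ conditional expectations are nested in $\pi_0$.

**Theorem 1 (Multiscale Dual Solution).** *For every approximation and every $\gamma\ge0$, the process $\pi$ is a supermartingale that dominates $h$. Hence $V_0\le\pi_0$. If $|e_t|\le\delta$ for all $t$ and $\gamma=2\delta$, then $\pi_0\le V_0+2\delta\log_2N$.*

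*Proof.* Lemma 1, with $r_t=Y_{t+1}-Y_t$ and $\lambda_I=0$, gives the supermartingale property. Since $H_t\ge-k\gamma$, we have $\pi_t\ge Y_t\ge h_t$.

Under the extra hypothesis, $z_I\le \mathrm E_a[e_b-e_a]$ by induction on $|I|$. Indeed, $V$ is a supermartingale, and the right side is never below $-\gamma$. Since $e_N=0$, the interval $[0,N]$ gives $\pi_0\le Y_0-e_0+k\gamma$. □

For comparison, let $h\equiv0$ and $Y_0=Y_N=0$, and let the other $Y_t$ be independent and uniform on $\{0,\delta\}$. The martingale part of $Y$ is a random walk with steps $\pm\delta/2$. The Haugh–Kogan bound is the expected maximum of its negative, which has order $\delta\sqrt N$.

### 3.2. Two-Sided Bounds on the Error

Theorem 1 needs exact expectations and a known uniform error bound, and it gives only an upper bound on the price. The main theorem removes these restrictions.

**Theorem 2 (Measuring the Error).** *Let $\varepsilon,\alpha\in(0,1/2)$ and $\ell=\log(N/(\varepsilon\alpha))$. There is an algorithm that returns a number $\widehat{\mathcal E}$ with the following properties, for every model of §2 and every approximation.*

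(i) *Its expected cost is at most $C\ell^{C}N/\varepsilon^2$.*

(ii) *With probability at least $1-\alpha$,*
$$\|e\|\ \le\ \widehat{\mathcal E}\ \le\ \varepsilon+C\ell^{7}\|e\|. \tag{2}$$

*In particular, on this event $[Y_0-\widehat{\mathcal E},\,Y_0+\widehat{\mathcal E}]$ contains $V_0$.*

The factor $N/\varepsilon^2$ cannot be reduced, even for a European option and an exact approximation (§A.4).

The left inequality in (2) certifies the whole value function, and not only today's price. The right inequality says that a large output is proof of a poor approximation. This supplies a guarantee for the kind of automatic refinement that Haugh and Kogan propose. Given $m$ candidates, run the algorithm on each with $\alpha/m$ in place of $\alpha$, and keep the one with the smallest output. With probability $1-\alpha$, its error is at most $\varepsilon$ plus a polylogarithmic multiple of the least error among the candidates.

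## 4. Implementation

### 4.1. Conventions

Let $\Lambda=\lceil C_0\ell\rceil$. Here $C_0$ is a large absolute constant, chosen after all the others. Let $\theta_0$ be the largest power of two not exceeding $\varepsilon/(C_1\Lambda^5)$, where $C_1$ is fixed in §4.4. We write $\widetilde O(x)$ for a quantity bounded by $\Lambda^Cx$. All subsimulations use fresh randomness.

Suppose $|\xi|\le1$ and $\mathrm E\xi^2\le q$, and let $a\le1$ be a power of two. By Bernstein's inequality, the average $\bar\xi$ of $\Lambda/a$ independent copies satisfies
$$|\bar\xi-\mathrm E\xi|\le(a+q)/16 \tag{3}$$
except with probability $2\exp(-c\Lambda)$.

We may treat such bounds as certain, while keeping the averages unbiased. To see this, suppose an average of variables bounded by one is within $r$ of its mean except with probability $p$. On the exceptional event, replace it by its mean. This creates a bias of at most $2p$. Cancel the bias by substituting the mean $\pm r$ with an independent probability of at most $2p/r$.

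The algorithm below never makes more than $(N\Lambda/\theta_0)^C$ calls or averages, and always $r\ge\theta_0/16$. For large $C_0$, therefore, some average is altered with probability at most $\alpha$, and the expected cost changes by at most one. We analyze the altered algorithm from now on.

### 4.2. Thinning the Exercise Dates

Fix a power of two $\theta\in[\theta_0,1/2]$ and put
$$\sigma=60\Lambda^2\theta,\qquad\gamma=\Lambda\sigma,\qquad\Gamma=3\Lambda\gamma .$$
There are two tests, which we treat together.

- The *upper test* has sign $\varsigma=+1$ and $\kappa(t)=\infty$.
- The *lower test* has sign $\varsigma=-1$, and $\kappa(t)$ is the first date $u\ge t$ with $Y_u-h_u\le\theta$.

Define $\Delta(t,u)=\varsigma\,(Y_{u\wedge\kappa(t)}-Y_t)$. For $t\le u\le v$,
$$\Delta(t,v)=\Delta(t,u)+\mathbf 1\{\kappa(t)\ge u\}\,\Delta(u,v). \tag{4}$$

For $1\le t<N$, let $t^+$ be $t$ plus the largest power of two dividing $t$. The intervals $[t,t^+]$ are dyadic, and each unit interval lies in at most $k$ of them. The *chain* $t,t^+,t^{++},\dots$ reaches $N$ in at most $k$ steps. If $s<t<s^+$, this chain passes through $s^+$. Put
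$$d_t=\mathrm E_t\Delta(t,t^+),\qquad q_t=\mathrm E_t\Delta(t,t^+)^2,\qquad w_t=|d_t|+q_t\le2 .$$

**Probes.** A probe of accuracy $a$ at date $t$ draws $\Lambda/a$ copies of $\Delta(t,t^+)$. It returns the sample mean $\hat d_t$ and the sample second moment $\hat q_t$. By (3), their errors add up to at most $(a+w_t)/8$. The probe is *positive* if $|\hat d_t|+\hat q_t>a$. A positive probe implies $w_t>7a/9$, and any other probe implies $w_t\le9a/7$.

**Trials.** A trial from a state at date $s$ simulates one path to $s^+$. For $a=1,\frac12,\dots,\theta$ in turn, it probes every date of $[s,s^+)$ on that path with accuracy $a$. If some probe is positive, or if $a=\theta$, the trial ends with a *hit of size $a$*. Otherwise it is abandoned with probability $1/2$, and continues to the next accuracy if not.

Let $A$ be the size that would result if the trial were never abandoned. Given the path and these probes, a hit occurs with probability $A$. With $W=\max_{s\le t<s^+}w_t$, the properties of probes give
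$$W\le3A,\qquad A\le\theta+2W. \tag{5}$$
The probability of a hit is $p_s=\mathrm E_sA$. Accuracy $a$ is reached with probability at most $a$. Hence the expected cost of a trial is $\widetilde O(s^+-s)$, from any state.

**Marks.** To decide whether to *mark* date $s$, run $\Lambda/\theta$ trials. Mark it if the frequency of hits exceeds $4\theta$. By (3),
$$s\text{ marked}\ \Rightarrow\ p_s\ge3\theta,\qquad s\text{ unmarked}\ \Rightarrow\ p_s\le5\theta. \tag{6}$$
The expected cost is $\widetilde O((s^+-s)/\theta)$. Dates $0$ and $N$ are always marked. Let $\rho(t)$ be the first marked date after $t$, and let $\bar\rho(t)$ be the first marked date at or after $t$.

**Weights and Rewards.** At a marked date $t<N$, estimate $v_t=\mathrm E_t\Delta(t,t+1)^2$ from $\Lambda/\theta$ samples and add $\theta$. The result is the *weight* $\omega$. It satisfies
$$(v_t+\theta)/2\le\omega\le2(v_t+\theta)\le 3 .$$
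The *reward* for moving from $t$ to the next marked date is
$$r=\Delta(t,\rho(t))-2\theta\,\mathbf 1\{\kappa(t)<\rho(t)\}.$$

**Lemma 2 (Thinning).**

(i) *For every stopping time $\tau$, $\ |\mathrm E_\tau\Delta(\tau,\bar\rho(\tau))|\le\sigma$.*

(ii) *At a marked date $t<N$ with weight $\omega$, one can compute an unbiased estimate $\hat r$ of $\mu=\mathrm E_tr$ with $|\hat r-\mu|\le\sigma$. Its expected cost is*
$$\widetilde O\Big(\omega\theta^{-2}+\theta^{-1}\mathrm E_t\sum_{t<s\le\rho(t)}(s^+-s)\Big),$$
*where we set $N^+-N=1$.*

*Proof.* Let $s$ be unmarked, and put $f_s=\mathrm E_s\Delta(s,\rho(s)\wedge s^+)$. Apply (4) along the chain from $\rho(s)$ to $s^+$. Whether a date $u$ belongs to this chain is known at $u$. Therefore
$$f_s=\mathrm E_s\Big[d_s-\sum_u\mathbf 1\{\kappa(s)\ge u\}\,d_u\Big], \tag{7}$$
where $u$ runs over the members of the chain that are smaller than $s^+$.

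To estimate $f_s$, run $\Lambda/\theta$ trials. An abandoned trial scores zero. After a hit of size $A$, determine the marks on the path of that trial, and probe the dates in (7) afresh with accuracy $A$. The score is the resulting estimate of the bracket, divided by $A$.

A hit has conditional probability $A$, so the score has mean $f_s$. By (5), each new $\hat d$ is at most $4A$ in absolute value. Thus the score is at most $4\Lambda$ in absolute value. By (6), it is nonzero with probability at most $5\theta$. Applying (3) to the score divided by $4\Lambda$ shows that the average $\hat f_s$ is unbiased and
$$|\hat f_s|\le24\Lambda\theta,\qquad |f_s|\le24\Lambda\theta .$$
The expected number of hits is at most $5\Lambda$. The trials together, and the marking after each hit, have expected cost $\widetilde O((s^+-s)/\theta)$.

Next, (4) gives
$$\Delta(t,\rho(t))=\Delta(t,t+1)+\sum_s\mathbf 1\{s<\rho(t),\ s\le\kappa(t)\}\,\Delta(s,\rho(s)\wedge s^+), \tag{8}$$
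where $s$ runs over the chain from $t+1$. Each indicator is known at $s$ and forces $s$ to be unmarked. If $t$ is itself unmarked, we may drop the first term and start the chain at $t$. This proves (i).

For (ii), estimate $b=\mathrm E_t\Delta(t,t+1)$ by an average of $\lceil\Lambda\omega/\theta^2\rceil$ samples. By Bernstein's inequality and §4.1, its error is at most $\theta$. Simulate one marked path to $\rho(t)$. Add $\hat f_s$ for each $s$ whose indicator in (8) equals one, and subtract $2\theta\,\mathbf 1\{\kappa(t)<\rho(t)\}$. The result $\hat r$ is unbiased. It lies within $27\Lambda^2\theta$ of $b$, and hence within $\sigma$ of its own mean. The cost bound follows by addition. □

### 4.3. The Dyadic Test

Put $t_0=0$ and $t_{i+1}=\rho(t_i)$. The state $\Xi_i$ of the *reduced chain* consists of $t_i$, $X_{t_i}$, the current weight, and the sum of the weights up to and including the current one.

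The chain freezes when it reaches date $N$, or when the sum of weights exceeds $B=80\Lambda^3$. We call the second event an *overflow*. A frozen chain stays where it is, with zero rewards and zero cost. There are at most $\min(N,2B/\theta)$ steps before freezing. Let $n$ be the least power of two that is at least this number. Write $r_i$ and $\mu_i$ for the reward of step $i$ and its conditional mean.

For a dyadic $I\subseteq[0,n]$ and a starting state $\xi$, define random variables $Z_I^*(\xi)$ and $Z_I(\xi)$ recursively. If $|I|=1$, let $Z^*_I(\xi)$ be the estimate $\hat r$ at $\xi$. Otherwise let
$$Z_I^*(\xi)=\frac12\sum_{j=1}^2\Big(Z^{(j)}_{I'}(\xi)+Z^{(j)}_{I''}(\xi^{(j)})\Big). \tag{9}$$
Here $\xi^{(1)},\xi^{(2)}$ come from independent runs of $|I|/2$ steps from $\xi$, and the four recursive evaluations are conditionally independent. In both cases $Z_I$ is $Z_I^*$ clipped to $[-\gamma,\gamma]$. This is a sampled form of (1).

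**The Test.** Simulate one path $\Xi_0,\dots,\Xi_n$. For every dyadic $I=[a,b]$, evaluate $Z_I^*(\Xi_a)$ independently. Raise an *alarm* if one of these values exceeds $\gamma$, or if the path overflows. Let $P$ be the probability of an alarm.

**Proposition 1 (Cost).** *For every approximation, the test has expected cost $\widetilde O(N/\theta^2)$.*

*Proof.* Consider one run of the reduced chain, with one reward estimate at each state. We have $\sum_s(s^+-s)\le kN$, and the weights of unfrozen states add up to at most $B$. By Lemma 2, the run has expected cost $\widetilde O(N/\theta+1/\theta^2)$.

For each index $i$, the test simulates step $i$ at most $5n$ times and estimates its reward at most $2n$ times. Each of these operations starts from a state with the law of $\Xi_i$. The total expected cost is therefore $\widetilde O(nN/\theta+n/\theta^2)$. Use $n\le4B/\theta$ in the first term and $n\le N$ in the second. □

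**Proposition 2 (Reliability).** *There is a stopping time $T$ with $\Pr(T<N)\le2P$ such that, for all stopping times $\tau\le\tau'$,*
$$\mathrm E_\tau\,\Delta\big(\tau,\ \tau\vee(\tau'\wedge T)\big)\le\Gamma .$$

*Proof.* See Appendix A.1. □

**Proposition 3 (Efficiency).** $\ P\le C\Lambda^2\|e\|/\theta+\theta_0$.

*Proof.* See Appendix A.2. □

### 4.4. Computing the Error Bound

Let $\theta_j=2^j\theta_0$ for $0\le j\le L$, where $\theta_L=1$. Then $L\le\Lambda$. Put $\Gamma_j=180\Lambda^4\theta_j$. For $j<L$, let $P_j^\pm$ be the alarm probabilities of the two tests at scale $\theta_j$. Run each test $\Lambda2^j$ times, and let $\widehat P_j^\pm$ be the frequencies of alarms. The output is
$$\widehat{\mathcal E}=3\Gamma_0+8\sum_{j<L}\sum_{\pm}\Gamma_j\big(2\widehat P_j^\pm+2^{-j}\big).$$

*Proof of Theorem 2.* By Proposition 1, the expected cost is
$$\sum_j\Lambda2^j\,\widetilde O(N/\theta_j^2)=\widetilde O(N/\varepsilon^2).$$
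By (3), $P_j^\pm\le2\widehat P_j^\pm+2^{-j}$ and $\widehat P_j^\pm\le2P_j^\pm+2^{-j}$. The second inequality and Proposition 3 give
$$\widehat{\mathcal E}\le C\Lambda^5\theta_0+C\Lambda^7\|e\|.$$
For a suitable $C_1$, this is the right half of (2). For the left half it suffices to prove
$$\|e\|\le3\Gamma_0+8\sum_{j<L}\Gamma_j(P_j^++P_j^-). \tag{10}$$

Realize all the tests on one path of $X$, with independent auxiliary randomness. Let $T_j^\pm$ be their stopping times from Proposition 2. Fix a stopping time $\tau$.

*The approximation is not too low.* Let $\tau^*\ge\tau$ be an optimal exercise time. Put $\tau_0=\tau$ and $\tau_{j+1}=\tau_j\vee(\tau^*\wedge T_j^+)$ for $j<L$, and put $\tau_{L+1}=\tau^*$. The increment $Y_{\tau_{j+1}}-Y_{\tau_j}$ has conditional mean at most $\Gamma_j$. For $j=L$ this holds because $\Gamma_L\ge1$. The increment vanishes unless $\tau_j<\tau^*$, and for $j\ge1$ that event implies $T^+_{j-1}<N$. Since $V_\tau\le\mathrm E_\tau Y_{\tau^*}$,
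$$V_\tau-Y_\tau\le\Gamma_0+\sum_{j=1}^L\Gamma_j\Pr(T^+_{j-1}<N\mid\mathcal F_\tau).$$

*The approximation is not too high.* Consider the following exercise policy, which starts in phase $0$ at $\tau_0=\tau$. Let $\kappa_j$ denote $\kappa$ for the lower test at scale $\theta_j$. In phase $j<L$, wait until
$$\tau_{j+1}=\tau_j\vee\big(\kappa_j(\tau_j)\wedge T_j^-\big).$$
Exercise if $\tau_{j+1}=\kappa_j(\tau_j)$, and otherwise enter phase $j+1$. In phase $L$, exercise at once.

Phase $j\ge1$ is entered only if $T^-_{j-1}<N$. By Proposition 2, the conditional expected fall of $Y$ during phase $j$ is at most $\Gamma_j$. If exercise occurs in phase $j$, then $Y-h\le\theta_j\le\Gamma_j$ at that time. The policy earns at most $V_\tau$, so
$$Y_\tau-V_\tau\le2\Gamma_0+2\sum_{j=1}^L\Gamma_j\Pr(T^-_{j-1}<N\mid\mathcal F_\tau).$$

Both right sides are nonnegative, so their sum bounds $|e_\tau|$. Take expectations and use $\Pr(T_j^\pm<N)\le2P_j^\pm$ and $\Gamma_{j+1}=2\Gamma_j$. This gives (10). □

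## 5. Prices Versus Policies

A *certifier* receives untrusted advice and returns an interval. The advice is either an approximation $Y$ or an exercise region. Price advice is *correct* if $Y=V$. Policy advice is *correct* if exercising on first entry to the region is optimal from every date and state. We impose two requirements.

- For every model and all advice, the interval contains $V_0$ with probability at least $0.9$.
- If the advice is correct, the interval has length at most $\varepsilon$ with probability at least $0.9$.

Let $\mathcal C_{\rm price}$ and $\mathcal C_{\rm policy}$ be the least worst-case costs of such certifiers over the models of §2. The cost of producing the advice is not counted.

**Theorem 3 (Linear Versus Quadratic Cost).** *There is an absolute constant $\varepsilon_0>0$ such that, for $N\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{cN}{\varepsilon^2}\le\mathcal C_{\rm price}\le\frac{CN}{\varepsilon^2},\qquad\qquad \frac{cN\min\{N,\log(1/\varepsilon)\}}{\varepsilon^2}\le\mathcal C_{\rm policy}\le\frac{CN^2}{\varepsilon^2}.$$
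*In particular, $\mathcal C_{\rm policy}/\mathcal C_{\rm price}$ has order $N$ when also $\varepsilon\le\exp(-N)$.*

*Proof.* See Appendices A.3 and A.4. □

In the usual limit, with $N$ fixed and $\varepsilon\to0$, the Haugh–Kogan and Andersen–Broadie methods thus each have the best possible dependence on $N$ for their kind of input. In the hard instance, holding to maturity is optimal, but exercise ties with continuation on a constant fraction of dates. Each tie has to be confirmed by paths run to maturity, and these paths cannot be shared among dates.

## 6. Conclusions

For bounded payoffs and a restartable simulator, the error of an approximate American option price can be measured up to logarithmic factors at nearly the worst-case cost of a European valuation. Neither the dimension nor the accumulation of errors over exercise dates is an obstacle. At high accuracy, a value function is provably a cheaper certificate than an exercise policy.

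Two limitations should be stated. The logarithmic factors in Theorem 2 are large, and we make no claim that the algorithm is practical in its present form. Also, Theorem 3 does not determine $\mathcal C_{\rm policy}$ when $N$ is much larger than $\log(1/\varepsilon)$. In that range we prove a separation only by a factor of order $\log(1/\varepsilon)$.

## Appendix A. Proofs

### A.1. Proof of Proposition 2

Let $\mathcal G_i=\mathcal F_{t_i}$. For $I=[a,b]$, put
$$z_I=\mathrm E[Z_I(\Xi_a)\mid\Xi_a],\qquad c_I=\Pr(Z_I^*(\Xi_a)>\gamma\mid\Xi_a).$$
Let $J\le n$ be the first index $i$ at which either the chain is frozen or $\sum_{I:\,a\le i}c_I\ge1$. Set $T=t_J$.

If $T<N$, then the path overflows or $\sum_Ic_I\ge1$. In both cases the conditional probability of an alarm, given the path, is at least $1-\exp(-1)$. Hence $\Pr(T<N)\le2P$.

Consider an interval starting before $J$. We claim that $Z_I^*\le2\gamma$ almost surely. For $|I|>1$, this follows from (9). For $|I|=1$, we have $c_I<1$, so $\hat r\le\gamma$ with positive probability. Lemma 2(ii) then gives $\hat r\le\gamma+2\sigma\le2\gamma$ almost surely.

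Consequently $Z_I\ge Z_I^*-\gamma\mathbf 1\{Z_I^*>\gamma\}$. Lemma 1 therefore applies at all indices before $J$, with $\lambda_I=\gamma c_I$. We have $|H_i|\le k\gamma$, and the $\lambda_I$ involved add up to at most $\gamma$. For $\mathcal G$-stopping times $i_1\le i_2\le J$, optional sampling gives
$$\mathrm E\Big[\sum_{i_1\le i<i_2}r_i\ \Big|\ \mathcal G_{i_1}\Big]\le(2k+1)\gamma. \tag{A1}$$

The assertion is trivial on $\{\tau\ge T\}$, so we may assume $\tau\le\tau'\le T$. Since $T$ is marked, $\bar\rho(\tau)=t_{i_1}$ and $\bar\rho(\tau')=t_{i_2}$ for stopping times $i_1\le i_2\le J$. Applying (4) and Lemma 2(i) at $\tau$ and at $\tau'$ gives
$$\mathrm E_\tau\Delta(\tau,\tau')\le2\sigma+\mathrm E_\tau\big[\mathbf 1\{\kappa(\tau)\ge t_{i_1}\}\,\Delta(t_{i_1},t_{i_2})\big].$$

Let $i_3$ be the smaller of $i_2$ and the first index $i$ with $t_i>\kappa(t_{i_1})$. By (4),
$$\Delta(t_{i_1},t_{i_2})=\sum_{i_1\le i<i_3}\Delta(t_i,t_{i+1})\le\sum_{i_1\le i<i_3}r_i+2\theta,$$
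because only the last of these rewards can include the deduction $2\theta$. Now apply (A1). The total is at most $2\sigma+(2k+1)\gamma+2\theta\le\Gamma$. □

### A.2. Proof of Proposition 3

**Overflows.** Let $D_t=\sup_{\tau\ge t}\mathrm E_t|e_\tau|$. This is a supermartingale in $[0,1]$ with $D_0=\|e\|$. Let $\Phi_t=5V_t-2V_t^2$, a supermartingale in $[0,3]$. For any stopping time $\nu\ge t$,
$$\Phi_t-\Phi_\nu=(5-4V_t)(V_t-V_\nu)+2(V_\nu-V_t)^2 .$$
Since $5-4V_t\ge1$, it follows that
$$|\mathrm E_t[V_\nu-V_t]|+2\mathrm E_t(V_\nu-V_t)^2\le\mathrm E_t[\Phi_t-\Phi_\nu]. \tag{A2}$$
Also $\mathrm E_t|e_\nu-e_t|\le2D_t$ and $|e_\nu-e_t|\le2$. Put $U_t=\mathrm E_t[\Phi_t-\Phi_{t^+}]$. Taking $\nu=t^+\wedge\kappa(t)$ and $\nu=(t+1)\wedge\kappa(t)$, we obtain
$$w_t\le U_t+10D_t,\qquad v_t\le U_t+10D_t .$$
Each unit interval lies in at most $k$ of the intervals $[t,t^+]$. Hence
$$\mathrm E_s\sum_{s\le t<s^+}U_t\le kU_s,\qquad \mathrm E_s\sum_{s\le t<N}U_t\le3k. \tag{A3}$$

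Let $\delta=\theta/\Lambda^2$, and suppose $D_s\le\delta$. The maximal inequality gives
$$\mathrm E_s\max_{t\ge s}D_t\le\delta\,(1+\log(1/\delta))\le\theta/20 .$$
By (5) and (A3), $p_s\le2\theta+2kU_s$. If $s$ is marked and $0<s<N$, then (6) implies $\theta\le2kU_s$. The weight at $s$ is then at most $2U_s+3\theta\le8kU_s$. So on the event $\{\max_tD_t\le\delta\}$, the total weight is at most $3+8k\sum_sU_s$.

By (A3) and Markov's inequality, from any date the sum of the $U_s$ gains more than $6k$ with conditional probability at most $1/2$. Each term is at most $3$. Restarting after each such gain shows that
$$\Pr\Big(\sum_sU_s>\Lambda(6k+3)\Big)\le2^{-\Lambda}.$$
Finally, $\Pr(\max_tD_t>\delta)\le\|e\|/\delta$. An overflow therefore has probability at most $\Lambda^2\|e\|/\theta+2^{-\Lambda}$.

**The Mean Reward.** Let $\beta$ be the first date with $|e_\beta|>\theta$, and $\beta=\infty$ if there is none. Then
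$$\Pr(\beta<\infty)\le\|e\|/\theta,\qquad\mathrm E[|e_\beta|;\beta<\infty]\le\|e\|. \tag{A4}$$
In every branch of the simulation, call a reduced state *good* if $t_i<\beta$ along the path leading to it. For the analysis we regard this property as part of the state. Put $\bar e_i=\varsigma e_{t_i}\mathbf 1\{t_i<\beta\}$, so that $|\bar e_i|\le\theta$. We claim that, at a good state,
$$\mu_i\le\mathrm E\big[\bar e_{i+1}-\bar e_i+(\sigma+|e_\beta|)\mathbf 1\{\beta\le t_{i+1}\}\ \big|\ \Xi_i\big]. \tag{A5}$$

At a frozen state both sides vanish. Otherwise write $t=t_i$, $\rho=t_{i+1}$ and $\nu=\min\{\rho,\kappa(t),\beta\}$. By (4) and Lemma 2(i),
$$\mathrm E_t\Delta(t,\rho)\le\mathrm E_t[\varsigma(Y_\nu-Y_t)]+\sigma\Pr(\beta<\rho\mid\mathcal F_t).$$
We have $\mathrm E_t[\varsigma(V_\nu-V_t)]\le0$. This is clear for the upper test. For the lower test, every date $u\in[t,\nu)$ has $Y_u-h_u>\theta\ge e_u$. Thus $V_u>h_u$, and $V$ is a martingale up to $\nu$.

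It remains to check that
$$\varsigma e_\nu-2\theta\,\mathbf 1\{\kappa(t)<\rho\}\le\bar e_{i+1}+|e_\beta|\mathbf 1\{\beta\le\rho\}.$$
If $\nu=\beta$, then $\bar e_{i+1}=0$. If $\nu=\rho<\beta$, then $\varsigma e_\nu=\bar e_{i+1}$. In the remaining case $\nu=\kappa(t)<\rho\wedge\beta$, and the left side is at most $-\theta$. This proves (A5).

**A Linear Companion.** On the same random tree, define $Z_I^\circ$ by the recursion (9) without clipping. On unit intervals let
$$Z_I^\circ=\hat r-\mu_i+\mathrm E[\bar e_{i+1}\mid\Xi_i]-\bar e_i$$
at good states, and $Z_I^\circ=0$ at all others. For $I=[a,b]$, the conditional mean of $Z_I^\circ$ is $\mathrm E[\bar e_b\mid\Xi_a]-\bar e_a$, which lies in $[-2\theta,2\theta]$.

By Hoeffding's lemma, $Z_I^\circ$ is sub-Gaussian about this mean with variance proxy $\sigma^2$ on unit intervals. Suppose both halves of $I$ have proxy $s^2$. Each summand in (9) then has proxy $2s^2+4\theta^2$, where the last term accounts for the randomness of $\xi^{(j)}$. The average has proxy $s^2+2\theta^2$. All proxies are thus at most $\sigma^2+2k\theta^2\le2\sigma^2$. With $\varpi=2\exp(-\Lambda^2/64)$, we obtain from any state
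$$\Pr(Z_I^\circ>\gamma/2)\le\varpi,\qquad\mathrm E(-\gamma-Z_I^\circ)^+\le\gamma\varpi. \tag{A6}$$

**Comparison.** Let $x_I$ and $x_I^*$ be the conditional means of $(Z_I-Z_I^\circ)^+$ and $(Z_I^*-Z_I^\circ)^+$, given the starting state. We have the following bounds.

- At a state that is not good, $Z_I^\circ=0$, so $x_I\le\gamma$.
- At a good state, $x_I\le x_I^*+\gamma\varpi$, by (A6) and $Z_I\le\max(Z_I^*,-\gamma)$.
- At a good state with $|I|=1$, (A5) gives $x_I^*\le\mathrm E[(\sigma+|e_\beta|);\beta\le t_b\mid\Xi_a]$.
- For $|I|>1$, (9) gives $x_I^*\le x_{I'}+\mathrm E[x_{I''}\mid\Xi_a]$.

By induction, for $|I|=2^j$ and a good starting state, both $x_I$ and $x_I^*$ are at most
$$\mathrm E\big[(\sigma+j\gamma+|e_\beta|);\ \beta\le t_b\ \big|\ \Xi_a\big]+(2^{j+1}-1)\gamma\varpi .$$

By (A6) and Markov's inequality, $\Pr(Z_I^*>\gamma\mid\Xi_a)\le\varpi+2x_I^*/\gamma$. Sum this over the intervals whose starting state on the path of the test is good. For each of the at most $k+1$ lengths, the events $\{t_a<\beta\le t_b\}$ are disjoint. By (A4), the expected sum is at most $C\Lambda^2\|e\|/\theta+CN^2\varpi$.

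Add $\Pr(\beta<\infty)$ and the probability of an overflow. For large $C_0$ we have $2^{-\Lambda}+CN^2\varpi\le\theta_0$, which completes the proof. □

### A.3. Proof of the Upper Bounds in Theorem 3

For price advice, let $Y$ be the given approximation. For policy advice, let $\tau(t)$ be the first prescribed exercise date at or after $t$, with $N$ included, and let $Y_t=\mathrm E_th_{\tau(t)}$. Put
$$S_t=\sum_{u<t}\mathrm E_u[Y_{u+1}-Y_u],\qquad G_1=\max_t(h_t-Y_t)^+,\qquad G_2=1\wedge\max_tS_t,$$
and $G=\max(G_1,G_2)$. Correct advice gives $G=0$.

Let $\nu$ be the first $t<N$ with $S_{t+1}>1$, or $N$ if there is none. This is a stopping time, and $Y-S$ is a martingale. For any stopping time $\tau$,
$$\mathrm Eh_\tau\le\mathrm Eh_{\tau\wedge\nu}+\Pr(\nu<N)\le Y_0+\mathrm E[G_1+2G_2].$$
Hence $V_0\le Y_0+3\mathrm EG$.

**Testing One Path.** Fix $\eta,p\in(0,1)$ and simulate one path. Estimate each increment of $S$ from $K=\lceil C\eta^{-2}p^{-1/2}\rceil$ samples. For price advice, the samples are copies of $Y_{t+1}-Y_t$. For policy advice, the increment is zero outside the exercise region, and inside it the samples are copies of $h_{\tau(t+1)}-h_t$. In both cases the expected cost is at most $CNK$. Raise an alarm if some estimated $S_t$ exceeds $\eta/2$.

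Suppose the advice is correct. The samples are then increments of $V$ between successive stopping times. Let $Q$ be the sum of their conditional second moments along the path. By (A2), the expected remainder of this sum from any date is at most $3/2$. Hence $\mathrm EQ$ and $\mathrm EQ^2$ are bounded. Given the path, the estimation errors are independent and centered, and their sum has fourth moment at most $3Q^2/K^2+4Q/K^3$. By the maximal inequality, an alarm has probability at most $C/(K^2\eta^4)\le p/2$.

Suppose instead that $S_t>\eta$ on the path. The error $\xi$ at $t$ is a sum of independent centered terms bounded by $\eta/4$. Let $s^2$ be its variance. If $s\le\eta/2$, Cantelli's inequality gives $\Pr(\xi\ge-\eta/2)\ge1/2$. If $s>\eta/2$, then $\mathrm E\xi^4\le4s^4$. This gives $\mathrm E\xi^+\ge s/4$ and $\Pr(\xi>0)\ge1/16$. In both cases an alarm has probability at least $1/16$.

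For policy advice we also test $G_1$. At each date $t$, estimate $h_t-Y_t$ from successive batches of paths, with $\lceil C2^l/\eta^2\rceil$ paths in batch $l=1,2,\dots$. Stop as soon as an estimate is at most $\eta/2$. Raise an alarm if $\lceil\log_2(4N/p)\rceil$ batches all exceed $\eta/2$.

By Chebyshev's inequality, batch $l$ errs by $\eta/2$ or more with probability at most $2^{-l-2}$. Under correct advice, the expected cost over all dates is therefore $O(N^2/\eta^2)$, and the probability of an alarm is at most $p/2$. If $G_1>\eta$, an alarm has probability at least $3/4$.

**Allocating the Work.** Put $\varepsilon'=\varepsilon/11$ and $\eta_j=2^j\varepsilon'$. For each $j\ge0$ with $\eta_j<1$, test $R_j=\lceil C2^j(j+1)^2\rceil$ paths, using $\eta=\eta_j$ and $p=c/(R_j(j+1)^2)$.

Under correct advice, the total probability of an alarm is at most $0.01$. The expected cost is $O(N/\varepsilon^2)$ for prices and $O(N^2/\varepsilon^2)$ for policies, because $\sum_j2^{-j/2}(j+1)^4<\infty$.

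On the other hand, $\mathrm EG\le\varepsilon'+\sum_j\eta_j\Pr(G>\eta_j)$. If $\mathrm EG>3\varepsilon'$, then $\Pr(G>\eta_j)\ge2^{-j}(j+1)^{-2}$ for some $j$. An alarm then has probability at least $0.99$.

Finally, use $C/\varepsilon^2$ paths to estimate the value of the advised policy to within $\varepsilon'$, with probability $0.99$. For price advice, this policy exercises when $Y_t=h_t$. Call the estimate $\hat v$.

Return $[0,1]$ if there is an alarm, or as soon as the cost reaches $100$ times the bound on its mean under correct advice. Otherwise return $[\hat v-\varepsilon',\,Y_0+9\varepsilon']$ for price advice and $[\hat v-\varepsilon',\,\hat v+10\varepsilon']$ for policy advice. Both requirements of §5 hold. □

### A.4. Proof of the Lower Bounds in Theorem 3

We use the following observation. Run a certifier on two models whose prices differ by more than $\varepsilon$, with advice that is correct for the first. Consider the event that the interval has length at most $\varepsilon$ and contains the first price. Its probability is at least $0.8$ in the first model and at most $0.1$ in the second. By Pinsker's inequality, the relative entropy between the two laws of the observations is at least $c$.

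**The Linear Bound.** At each step, let the chain be absorbed with probability $1/N$. Upon absorption the payoff becomes, permanently, $1$ with probability $p$ and $0$ otherwise. Before absorption it is $0$. The option is in effect European, and $V_0=p\,(1-(1-1/N)^N)$.

Compare $p=1/2$ with $p=1/2+4\varepsilon$. Each call contributes relative entropy at most $C\varepsilon^2/N$. So at least $cN/\varepsilon^2$ calls are needed, even in expectation and for either kind of advice.

**The Models for Policy Advice.** We use payoffs in $[-1,1]$, which doubles the tolerance to $2\varepsilon$. The notation below is local to this proof. Put
$$\lambda=\tfrac14,\qquad g=20\varepsilon,\qquad K=\min\{N/2,\ \lfloor\tfrac14\log_2(1/g)\rfloor\}.$$
If $K<2$, the linear bound suffices, so assume $K\ge2$.

Up to date $K$, the states are the nodes of a tree. Each node has $2M$ children, of which a uniformly random half have hidden spin $\chi=+1$ and the others have spin $-1$. The root has spin $+1$. A node with *parameter* $\mu$ moves to a child of spin $+1$ with probability $(1+\mu)/2$, and uniformly among children of the same spin. After date $K$ the motion is deterministic. The payoff is
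$$h_t=-\lambda^{K-t}\ \ (t<K),\qquad h_t=-1\ \ (K\le t<N),\qquad h_N=\text{the spin at date }K .$$

In the *base model*, node $v$ has parameter $\lambda\chi_v$. Holding to maturity from a node $v$ at date $t\le K$ is worth $\lambda^{K-t}\chi_v\ge h_t$. So the advice "hold to maturity" is correct, and $V_0=\lambda^K$.

For $1\le s<K$, *alternative $s$* differs as follows. Every node $v$ at date $s$ with $\chi_v=-1$ receives an independent uniform sign $\zeta_v$. Its parameter becomes $-\lambda+\zeta_vb_s$, where
$$b_s=g\lambda^{-(K-s-1)}\le\sqrt g .$$
Holding from $v$ is now worth $h_s+\zeta_vg$. The spin at date $s$ is $-1$ with probability at least $3/8$. For large $M$, with probability at least $0.99$ over the signs, exercising where $\zeta_v=-1$ gives $V_0\ge\lambda^K+g/8>\lambda^K+2\varepsilon$.

Let $M\to\infty$ with the certifier's budget fixed. Repeated children then have vanishing probability, and by symmetry the labels of distinct children carry no information. We may thus assume that each call before date $K$ produces a new child, with an independent spin of mean $\mu$.

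The only informative observations are terminal payoffs. Call the first observation of a given date-$K$ spin a *reading*. Each reading requires its own $N-K\ge N/2$ calls. Let $R\ge2$ bound the number of readings. We will show that $R\ge cK/g^2$, and may assume $R\le K/g^2$.

**How a Reading Travels Up the Tree.** For a node $v$, let $y_v$ be the base-model log-likelihood ratio of $\chi_v=+1$ against $\chi_v=-1$, using only the readings so far below $v$. Put $m_v=\tanh(y_v/2)$. At date $K$, $m_v$ is the spin if it has been read, and is zero otherwise. The certifier's adaptive choices cancel from all likelihood ratios.

For $v$ before date $K$, the likelihood of parameter $\mu$ is proportional to $\exp\varphi_v(\mu)$, where
$$\varphi_v(\mu)=\sum_{u\text{ child of }v}\log(1+\mu m_u).$$
Consequently
$$y_v=\varphi_v(\lambda)-\varphi_v(-\lambda)=\sum_u2\operatorname{artanh}(\lambda m_u).$$

Fix a reading. Write $\lambda^{K-t-1}a_t$ for the absolute change that it causes in $y$ at its date-$t$ ancestor. Then $a_{K-1}=2\operatorname{artanh}\lambda<1$. The function $y\mapsto2\operatorname{artanh}(\lambda\tanh(y/2))$ has derivative at most $\lambda$ everywhere, and at most $(1-c)\lambda$ for $|y|\ge1$.

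Call a node *saturated* if $|y_v|\ge2$ just before the reading. Then $a_{t-1}\le a_t\le1$ always, and $a_{t-1}\le(1-c)a_t$ if the date-$t$ ancestor is saturated. Hence every reading satisfies
$$\sum_{t=1}^{K-1}a_t^2\,\mathbf 1\{\text{the date-}t\text{ ancestor is saturated}\}\le C. \tag{A7}$$

**Relative Entropy.** Fix $s$ and write $b=b_s$. Add the spins of the generated date-$s$ nodes to the observations. This can only increase the relative entropy, and we call its new value $\mathrm{KL}_s$. With $z_u=m_u/(1-\lambda m_u)$, the likelihood ratio of alternative $s$ to the base model is
$$\prod_{v:\ \chi_v=-1}\ \frac12\sum_{\zeta=\pm1}\ \prod_{u\text{ child of }v}(1+\zeta bz_u),$$
where $v$ ranges over date-$s$ nodes.

Suppose a reading below a child $u$ of such a node $v$ changes $z_u$ to $z_u'$. It multiplies the likelihood ratio by
$$1+x=\frac{1+wbz_u'}{1+wbz_u},\qquad w=\tanh\Big(\sum_{u'\ne u}\operatorname{artanh}(bz_{u'})\Big).$$
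The change in $y_v$ is at least $2\lambda|m_u'-m_u|$ in absolute value. Therefore $|x|\le Cg|w|a_s\le1/2$. Under the base model, $x$ has conditional mean zero. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}_s\le Cg^2\,\mathrm E\sum_{\text{readings}}w^2a_s^2, \tag{A8}$$
where $w=0$ for readings below nodes of spin $+1$.

We next show that $w$ is small at unsaturated nodes. Under the base model, given $\chi_v=-1$, the process $\exp(-\varphi_v(-\lambda))$ is a nonnegative martingale starting at one. Indeed, it is the likelihood ratio for changing the parameter of $v$ to zero. At most $R$ date-$s$ nodes have readings below them. By the maximal inequality, outside an event of probability $1/R$, we have $-\varphi_v(-\lambda)\le2\log R$ at all times for all these nodes of spin $-1$.

Outside that event, an unsaturated $v$ satisfies
$$\frac{\lambda^2}{2}\sum_um_u^2\le-\frac{\varphi_v(\lambda)+\varphi_v(-\lambda)}2=-\varphi_v(-\lambda)-\frac{y_v}2\le2\log R+1 .$$
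We also have $|\operatorname{artanh}(\lambda m)-\lambda m|\le Cm^2$ and $|\operatorname{artanh}(bz_u)-bm_u|\le Cbm_u^2$. The first estimate and $|y_v|<2$ give $|\sum_um_u|\le C\log R$. The second then gives $|w|\le Cb\log R$.

Now sum (A8) over $s$. Use (A7) for saturated nodes, the last bound for unsaturated nodes, and $w^2a_s^2\le1$ on the exceptional events. This yields
$$\sum_{s=1}^{K-1}\mathrm{KL}_s\le Cg^2\big(R+KRg\log^2R+K\big)\le Cg^2(R+K).$$
The last step uses $K\le\log(1/g)$ and $R\le K/g^2$.

The observation at the start of this subsection, averaged over the random models, gives $\mathrm{KL}_s\ge c$ for every $s$. For small $\varepsilon_0$, it follows that $R\ge cK/g^2$. The certifier therefore needs at least $cNK/\varepsilon^2$ calls. □
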